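# On the amplification of a single trajectory of a finite-state source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample amplification turns $n$ observations from an unknown distribution into $n+m$ observations that cannot be told from genuine ones. We determine its worst-case rate, up to factors polylogarithmic in $kd$, for a single trajectory of a source with $k$ states and $d$ symbols. We assume neither irreducibility, aperiodicity, stationarity nor mixing. Below length $k^2\sqrt d$, not even one step can be added. Above this length, $n/(\sqrt{kd}+kd^{1/4})$ steps can be added, and no more. In particular, the rate is not governed by the number of parameters alone.

## 1 Introduction

Axelrod et al. (2020) showed that a sample can be enlarged long before its distribution can be learned. From $n$ independent draws on $d$ symbols one can produce $n+\Theta(n/\sqrt d)$ draws whose joint law is close to the correct one in total variation. Axelrod et al. (2024) found the same square-root dependence on the dimension for broad classes of exponential families. Both works require independent samples. We ask what is possible when the data are one trajectory of a dependent source, such as a text or the log of an agent following a fixed policy.

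A *$(k,d)$-automaton* $\Gamma$ is a directed multigraph with at most $k$ states, a designated initial state, and out-degrees between $1$ and $d$. A *source* $P$ on $\Gamma$ assigns a probability distribution to the edges leaving each state. We write $\mathbb P_P^n$ for the law of the first $n$ edges of the resulting walk. Labelling the edges at each state by distinct symbols gives the usual finite-state sources, which include Markov chains of every order.

An *$(n,n+m,\varepsilon)$-amplifier* is a randomized map, depending on $\Gamma$ but not on $P$, that sends $\mathbb P_P^n$ to a law within total variation distance $\varepsilon$ of $\mathbb P_P^{n+m}$ for every $P$. Let $m_\varepsilon(\Gamma,n)$ be the supremum of those $m$ for which one exists. Let $m_\varepsilon(k,d,n)$ be its minimum over all $(k,d)$-automata. Throughout, $k,d\ge2$ and
$$B=\sqrt{kd}+kd^{1/4}.$$

Let us first describe the difficulty informally. For independent data, one generates artificial samples from an estimate and shuffles them into the real ones. In a trajectory, an inserted transition changes the state, so whole closed paths must be inserted. These paths may cross states about which almost nothing is known. The source may also be periodic, or leave a region forever, so that one half of the data says nothing about the other. Three questions arise:

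(a) Is amplification possible with no assumption on the source?

(b) How long must the trajectory be before a single step can be added?

(c) Does a long trajectory attain the rate $n/\sqrt{kd}$ suggested by counting parameters?

Our first main result answers (a).

**Theorem 1.1.** *There is a universal constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and $\Lambda=\lceil C(\ln(kd)+1/\varepsilon)\rceil$. If $n\ge k^2\sqrt d\,\Lambda^{25}$, then*
$$m_\varepsilon(k,d,n)\ge \frac{n}{B\Lambda^{22}}.$$

Note that $\Lambda$ does not depend on $n$. Our second main result shows that the threshold and the rate are both optimal up to polylogarithmic factors. This answers (b) and (c).

**Theorem 1.2.** *There are universal constants $c,C,k_0>0$ such that, for $k\ge k_0$ and $d\ge2$:*

1. *$m_{1/3}(k,d,n)=0$ whenever $n\le ck^2\sqrt d/\ln^3k$.*
2. *$m_{1/3}(k,d,n)\le Cn\ln^3k/B$ for every $n$.*

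For binary sources, for example, the optimal rate is about $n/k$, whereas counting parameters suggests $n/\sqrt k$.

Our last result concerns ordinary Markov chains, that is, sources on the complete directed graph $\Gamma_k$ with self-loops. Here too the parametric rate, now $n/k$, is unattainable.

**Theorem 1.3.** *For $k\ge k_0$ and $n\ge k^{7/3}$, we have $m_{1/3}(\Gamma_k,n)\le Cn/k^{7/6}$.*

For this particular graph, Theorem 1.1 gives about $n/k^{5/4}$, and we do not close the gap between $7/6$ and $5/4$. We have not optimized the powers of $\Lambda$, and we make no claim about running time.

Section 2 sets up two representations of a trajectory. Section 3 constructs the amplifier, and Section 4 proves the impossibility results. The Appendix contains the estimates on the training data.

### 1.1 Related literature

The least possible amplification error is the Le Cam deficiency between the experiments of lengths $n$ and $n+m$. For independent observations it was studied by Le Cam (1974), Helgeland (1982) and Mammen (1986). Theorem 1.1 therefore also says that $n/(B\Lambda^{22})$ further observations improve the optimal risk by at most $\varepsilon$, in every decision problem about $P$ with loss in $[0,1]$.

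The closest works are Axelrod et al. (2020, 2024). From them we take sample splitting, the use of sufficient statistics, and the hiding of artificial samples at random positions. The principle behind our lower bounds, that an amplifier cannot guess unseen parts of the support, is also theirs. We know of no published extension of their rates to Markov sources.

Other tasks on a single trajectory have been solved without mixing assumptions. Examples are testing symmetric chains (Cherapanamjeri and Bartlett, 2019) and predicting stationary chains (Han et al., 2023). The regenerative bootstrap (Datta and McCormick, 1993) resamples excursions from a state, but it aims at the law of a statistic rather than that of the whole trajectory.

Several of our tools are classical. The sufficiency of transition counts and the stack representation appear in Whittle (1955) and Billingsley (1961). Lemma 2.1 is the last-exit argument of van Aardenne-Ehrenfest and de Bruijn (1951). Second moments of likelihood ratios for planted paths were used by Arias-Castro et al. (2008). The rotation of closed walks in Lemma 3.4 is standard for loop measures (Lawler and Limic, 2010, Chapter 9).

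## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. The integer $\Lambda$ is at least a sufficiently large constant times $\ln(kd)$.

### 2.1 Counts and stacks

An edge $e$ has tail $e^-$, head $e^+$ and probability $P_e$. A path $\gamma$ has length $|\gamma|$ and probability $P(\gamma)$. Its *count vector* records how often it uses each edge. Paths with the same initial state and count vector have the same length, final state and probability.

A walk can be generated from *stacks*. Each state holds an infinite sequence of independent edges drawn from its distribution. At each visit, the walk follows the first unused entry.

**Lemma 2.1.** *Let $e_0$ be a self-loop at $h$. Suppose that the walk from $h$, stopped after its $S$-th use of $e_0$, uses $u_i$ entries of stack $i$. Take closed paths that avoid $e_0$ and visit only states with $u_i\ge1$. Insert each of their edges into the stack $i$ of its tail, before the $u_i$-th original entry. Then the stopped walk on the new stacks uses exactly the previously used entries and the inserted ones.*

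*Proof.* These entries form initial parts of the new stacks, and they have equal in-degree and out-degree at every state. The last entry at $h$ is the $S$-th copy of $e_0$. The last entries at the other states are the last exits of the original walk, so they form a tree directed towards $h$.

Run the walk on these entries until it cannot continue. By the degree condition, it stops at $h$, just after the $S$-th copy of $e_0$. If a state is exhausted, then all entries leading into it have been used, so its children in the tree are exhausted too. Hence all states are exhausted. ∎

### 2.2 Segments, hubs and runs

Fix $\ell>1$, and put $z=1-1/\ell$ and $\mathrm{wt}(\gamma)=z^{|\gamma|}P(\gamma)$. A *segment* is a trajectory with an independent length $L$ satisfying $\mathbb P(L\ge t)=z^t$. Given its initial state, it begins with $\gamma$ with probability $\mathrm{wt}(\gamma)$, and equals $\gamma$ with probability $(1-z)\mathrm{wt}(\gamma)$.

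A *layout* consists of a set $H$ of states, called *hubs*, and sets of states $V_h$ with $V_h\cap H=\{h\}$ for $h\in H$. These sets may overlap. The *size* of the layout is $\sum_h|V_h|$. A *loop at $h$* is a nonempty path in $V_h$ from $h$ to its first return to $h$. Let $q_h<1$ be the total weight of the loops at $h$.

Cut a segment at its visits to hubs and delete the pieces that are loops. What remains is the *reduced path*, and its visits to hubs are *slots*. The possibly empty sequence of loops deleted at a slot is a *run*. We shall use two facts.

1. Given the reduced path, the runs are independent. A run at $h$ equals $(\gamma_1,\dots,\gamma_j)$ with probability $(1-q_h)\prod_a\mathrm{wt}(\gamma_a)$. This follows from the multiplicativity of $\mathrm{wt}$.

2. A run at $h$ is itself a Markov walk on $V_h$, ended by an additional *exit edge* at $h$ of probability $1-q_h$. Indeed, let $u(i)$ be the weight of the paths in $V_h$ from $i$ to the first visit to $h$, with $u(h)=1$. On the states with $u>0$, give the edge $e$ probability $zP_eu(e^+)/u(e^-)$.

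## 3 Main results

The amplifier makes the walk linger at the hubs by inserting artificial loops. We first show how to hide one path in the stacks, and then use this to lengthen independent runs. Finally, we show that every source has a layout whose loops carry much of its time.

### 3.1 Hiding a path in the stacks

Let $V$ be a finite set of states. In this subsection, each edge has its tail in $V$ and its head in $V\cup\{\partial,\dagger\}$. The two extra states stand for success and failure. The stacks are drawn with probabilities $P_e>0$.

We are also given a distribution $\nu$ on $V$, numbers $A_e\ge0$ with $\sum_{e^-=i}A_e\le1$, and numbers $s_i>0$ and $R_i\ge R\ge16$.

*Planting* is the following operation, whose random choices are independent of the stacks.

- For each $i$, draw a Poisson process of rate $s_i$ on $[0,1]$. Its $p$-th point is the *stamp* of position $p$ in stack $i$.
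- A particle is born at a uniform time in $[0,1]$, at a state drawn from $\nu$.
- While at $i$, the particle takes each arriving stamp of $i$ with probability $1/R_i$. On taking one, it follows $e$ with probability $A_e$, and dies with the remaining probability.
- If it reaches $\partial$ by time $1$, its edges are placed at the positions it took, and the old entries fill the other positions in order. Otherwise the stacks are unchanged.

Put
$$a_e=s_{e^-}A_e,\qquad \chi_e=s_{e^-}\frac{(A_e-P_e)^2}{P_e},\qquad K=\sum_i s_i-\sum_{e^+\ne\dagger}a_e .$$

**Lemma 3.1.** *Suppose that, for some $M>0$ and every $i\in V$,*
$$M\nu_i+\sum_{e^+=i}a_e\le s_i,\qquad \sum_{e^-=i}\chi_e+\sum_{e^+=i}\chi_e\le\frac{RR_i}{16}.\tag{1}$$
*Then planting changes the law of the stacks by at most*
$$\frac CM\Big(K+\sum_iR_i+\sum_e\chi_e\Big)^{1/2}$$
*in total variation. Moreover, the probability that the particle takes a position larger than $2s_i$ in some stack $i$ is at most $C|V|/M$.*

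*Proof.* Put $\lambda_e=s_{e^-}P_e$ and $r_e=A_e/P_e$. Without planting, the stamps marked by their entries form a Poisson process in which $e$ has rate $\lambda_e$. All expectations below refer to this law.

*The likelihood ratio.* Define masses $\rho_i(t)$, initially zero. Mass enters $i$ continuously at rate $\nu_i$. At a point $(e,t)$ with $e^-=i$, remove $y_i(t-):=\rho_i(t-)/R_i$ from $i$, and add $r_ey_i(t-)$ to $e^+$. Let $F=\rho_\partial(1)$.

Expanding $F$ over the possible choices of the particle shows that it is the density of the stamps and planted stacks on the event of success. On failure the stacks are unchanged. The full density is therefore $F+1-\mathbb E[F\mid\text{stamps}]$, and the total variation distance is at most $\frac12\sqrt{\operatorname{Var}F}$.

*A variance formula.* For $f\ge0$ with $f(\dagger)=0$, let $f_\sigma$ solve
$$R_i\,\partial_\sigma f_\sigma(i)=\sum_{e^-=i}a_ef_\sigma(e^+)-s_if_\sigma(i),\qquad f_0=f,$$
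with its values at $\partial$ and $\dagger$ held fixed. Then $\sigma\mapsto\langle\rho(\sigma),f_{t-\sigma}\rangle$ is a deterministic function plus a compensated Poisson integral. Hence
$$\operatorname{Var}\langle\rho(t),f\rangle=\int_0^t\sum_e\lambda_e\,\mathbb E[y_{e^-}(t-\sigma)^2]\,\big(r_ef_\sigma(e^+)-f_\sigma(e^-)\big)^2\,d\sigma .$$

For $x,x'\ge0$ we have
$$\lambda_e(r_ex-x')^2\le4a_e(x-x')^2+4\chi_e(x^2+x'^2).$$
For $r_e\le2$, this follows from $r_ex-x'=r_e(x-x')+(r_e-1)x'$. For $r_e>2$, it follows from $(r_ex-x')^2\le r_e^2x^2+x'^2$.

Let $b=\sup_{i,t}\mathbb Ey_i(t)^2$, which is finite because Poisson variables have all exponential moments. With $\mathcal E(f)=\sum_ea_e(f(e^+)-f(e^-))^2$, we obtain
$$\operatorname{Var}\langle\rho(t),f\rangle\le4b\int_0^1\Big[\mathcal E(f_\sigma)+\sum_e\chi_e\big(f_\sigma(e^+)^2+f_\sigma(e^-)^2\big)\Big]d\sigma.\tag{2}$$

*Bounding $b$.* The means satisfy
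$$R_i\,\partial_t\mathbb Ey_i=\nu_i+\sum_{e^+=i}a_e\mathbb Ey_{e^-}-s_i\mathbb Ey_i .$$
By (1), the constant $1/M$ is a supersolution, so $\mathbb Ey_i\le1/M$.

Write $\|f\|^2=\sum_{i\in V}R_if(i)^2$. Both the inflow and the outflow of $a$ at $i$ are at most $s_i$. Thus, if $f(\partial)=0$,
$$\partial_\sigma\|f_\sigma\|^2=2\sum_ea_ef_\sigma(e^-)f_\sigma(e^+)-2\sum_is_if_\sigma(i)^2\le-\mathcal E(f_\sigma).\tag{3}$$
Take $f=\mathbf 1_j/R_j$. Then $\|f_\sigma\|^2\le1/R$ and $\int_0^1\mathcal E(f_\sigma)\,d\sigma\le1/R$. By (1) and (2),
$$\operatorname{Var}y_j(t)\le4b\left(\frac1R+\frac1{16}\right)\le \frac b2 .$$
It follows that $b\le2/M^2$.

*Conclusion.* Take $f=\mathbf 1_\partial$ and $g_\sigma=1-f_\sigma\in[0,1]$. With $\kappa_i=s_i-\sum_{e^-=i}a_e$, we have
$$R_i\,\partial_\sigma g_\sigma(i)=\sum_{e^-=i}a_eg_\sigma(e^+)+\kappa_i-s_ig_\sigma(i).$$
The computation in (3) now gives
$$\partial_\sigma\|g_\sigma\|^2\le-\mathcal E(f_\sigma)+\sum_{e^+=\dagger}a_e+2\sum_i\kappa_i\le-\mathcal E(f_\sigma)+2K.$$
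Hence $\int_0^1\mathcal E(f_\sigma)\,d\sigma\le\sum_iR_i+2K$, and (2) proves the first assertion.

By the Cauchy–Schwarz inequality, the expected number of positions larger than $2s_i$ taken in stack $i$ is at most
$$s_i\sqrt b\;\mathbb P(\mathrm{Poisson}(s_i)>2s_i-1)^{1/2}\le C/M .$$
Summing over $i$ proves the second assertion. ∎

### 3.2 Lengthening independent runs

Consider disjoint multigraphs $\Gamma_h$, $h\in H$, with $W$ states in total and out-degrees at most $d$. Each has a root $h$, to which we add an exit edge. In this subsection $P$ denotes unknown edge probabilities under which the walk from each root exits almost surely. Such a walk is a run, and its excursions from the root are its loops.

We are given $S_h\ge4\Lambda^2$ independent runs at each $h$. Put $S=\sum_hS_h$, and assume that $W,d,S\le e^{\Lambda/4}$. Let $\Phi_h$ be the expectation of $\sum_\gamma(1-z^{|\gamma|})$, where the sum is over the loops of one run at $h$.

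Use $S_h'=\lfloor S_h/2\rfloor$ runs at $h$ for *training*, and another $S_h'$ as *hosts*. Let $t_e$ be the training count of $e$. Set
$$t_i=\sum_{e^-=i}t_e,\qquad t=\sum_ht_h,\qquad s_i=\frac{t_i}4,\qquad d_i=d+\operatorname{indeg}(i),\qquad R_i=\frac{\Lambda^2d_i}{\sqrt d}.$$
Note that $\sum_id_i\le2Wd$.

A *trial* starts at $h$ with probability $\nu_h=t_h/t$. It follows the probabilities $\widehat P_e=t_e/t_{e^-}$ until it returns to $h$ or exits, and an exit counts as the empty loop. By conservation of flow in the training runs,
$$\mathbb E[\text{departures of a trial from }i]=\frac{t_i}t,\qquad \mathbb E[\text{uses of }e\text{ by a trial}]=\frac{t_e}t.\tag{4}$$

Give each departure from $i$ an independent exponential duration of mean $R_i/s_i$, and let $\Theta$ be the total duration. Keep the trial with probability $(1-\Theta)_+$, and otherwise replace it by the empty loop. We call the result an *artificial loop*. Generating it requires no knowledge of $P$.

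Let $p_i$ be the probability that a run at $h$ visits $i\in\Gamma_h$. Call $i$ *erratic* if $S_h'p_i<\Lambda^2$. The following lemma is proved in the Appendix.

**Lemma 3.2.** *With probability at least $1-C/\Lambda$ over the training runs, there is a set of edges, called rare, with the following properties.*

1. *Put $A_e=0$ on rare edges and $A_e=\widehat P_e$ on the others. For each $i$, the sum of $\chi_e$ over the edges incident to $i$ with $P_e>0$ and $t_{e^-}>0$ is at most $C\Lambda^3d_i$.*
2. *The rare edges have total training count at most $\Lambda^3W$.*
3. *A trial visits an erratic state with probability at most $C\Lambda^2W/t$.*
4. *A trial $\gamma$ satisfies $t\,\mathbb E(1-z^{|\gamma|})\ge\frac1{16}\sum_hS_h\Phi_h-2\Lambda W$.*
5. *With conditional probability at least $1-C/\Lambda$, the hosts depart at least $t_i/2$ times from every state $i$ that is not erratic.*

**Proposition 3.3.** *Condition on training runs that satisfy Lemma 3.2. Adding $D$ independent artificial loops changes the law of the total count vector of the hosts by at most*
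$$\frac C\Lambda+\frac{CD}t\Big(\sqrt{S+\Lambda^3Wd}+\Lambda^3W\Big)\tag{5}$$
*in total variation. Moreover, an artificial loop $\gamma$ satisfies*
$$t\,\mathbb E(1-z^{|\gamma|})\ge\frac1{16}\sum_hS_h\Phi_h-C\Lambda^2W\sqrt d.\tag{6}$$

*Proof.* Generate the hosts from stacks. We apply Lemma 3.1 to the states with $t_i>0$, with $R=\Lambda^2\sqrt d$ and $M=t/4$. Edges that return to a root are given the head $\partial$. Exit edges, and edges into states with $t_i=0$, are given the head $\dagger$.

The first condition in (1) is conservation of flow, and the second follows from Lemma 3.2(1). Further,
$$K\le S+\Lambda^3W,\qquad \sum_iR_i+\sum_e\chi_e\le C\Lambda^3Wd .$$

The particle waits at $i$ for an exponential time of mean $R_i/s_i$. The planted path can therefore be coupled with an artificial loop so that the two agree unless the trial uses a rare edge.

Plant $D$ times, with fresh randomness each time. A Markov kernel contracts total variation, so the law of the stacks changes by at most $D$ times the bound of Lemma 3.1.

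Consider the event that some trial uses a rare edge or visits an erratic state, or that some particle takes a position larger than $2s_i=t_i/2$ in a stack $i$. By (4) and Lemmas 3.1 and 3.2, its probability is at most $CD\Lambda^3W/t$. Outside this event and the exceptional event of Lemma 3.2(5), every insertion precedes the last used original entry of its stack.

Now apply Lemma 2.1 to each $\Gamma_h$, regarding the exit edge as a self-loop. The hosts generated from the planted stacks have exactly the old counts plus those of the artificial loops. This proves (5).

By (4), a trial is discarded with probability at most $\mathbb E\Theta\le4\sum_iR_i/t$. Together with Lemma 3.2(4), this gives (6). ∎

### 3.3 Choosing the hubs

By (5), each run adds to the error. We therefore want few slots and much time in loops. For a segment and a layout, let $Y$ be the total length of the loops and $Z$ the number of slots. Define the *score*
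$$\psi=(1-z^Y)\,\mathbf 1\{Z\le k\Lambda^6\}\in[0,1].$$

**Lemma 3.4.** *Suppose that $\ell\ge k\Lambda^2$. For every source and every distribution of the initial state of a segment, some layout of size at most $k\Lambda^2$ satisfies $\mathbb E\psi\ge2\Lambda^{-4}$.*

*Proof.* Write $\lambda=\ln(ek)$. In this proof, $p_i$ is the probability that the segment visits $i$. Let $G_i\le\ell$ be the total weight of the closed walks at $i$, including the empty one. The expected number of visits to $i$ is $N_i=p_iG_i$, and $\sum_iN_i=\ell$.

The states with $p_i<1/(2k)$ contribute at most $\ell/2$ to this sum. Grouping the others dyadically, we find $p\le1$ and $U=\{i:p\le p_i\le2p\}$ with $\sum_{i\in U}N_i\ge c\ell/\lambda$. Since $\ell\ge k\Lambda^2$,
$$p\sum_{i\in U}(G_i-1)\ge c\ell/\lambda.\tag{7}$$

*The hubs.* For now, let each $V_h$ contain all states that are not hubs. For $h\in H$, the expected length of a run at $h$ is
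$$\tau(h,H)=\frac1{1-q_h}\sum_{\gamma\text{ a loop at }h}|\gamma|\,\mathrm{wt}(\gamma).$$
Start with $H_{|U|}=U$. Given $H_r$, let $h_r$ minimize $\tau(\cdot,H_r)$, call the minimum $\tau_r$, and put $H_{r-1}=H_r\setminus\{h_r\}$. We claim that
$$\sum_{i\in U}(G_i-1)\le\sum_r\tau_r.\tag{8}$$

Consider a nonempty closed walk that starts in $U$, and let $r$ be the smallest index for which it visits $h_r$. Rotate it to begin at the last visit to $h_r$ at or cyclically before its starting point, and mark its original first edge. The result is a sequence of loops at $h_r$ for the hub set $H_r$, with one marked edge in the first loop. This map is injective and preserves weight. Such marked sequences have total weight $\tau_r$, which proves (8).

By (7), (8) and $\sum_{r\le k}1/r\le\lambda$, some $r$ satisfies $pr\tau_r\ge c\ell/\lambda^2$. Take $H=H_r$. Every visited hub has a slot, so $\mathbb EZ\ge pr$. Every run has expected length at least $\tau_r$, so $\ell\ge\mathbb EY\ge\tau_r\mathbb EZ$. Hence
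$$\mathbb EY\ge c\ell/\lambda^2,\qquad \mathbb EZ\le Ck\lambda^2.\tag{9}$$

*Shrinking the sets $V_h$.* For $i\notin H$, let $u_h(i)$ be the probability that the first hub reached by a segment from $i$ is $h$. Let $b_h(i)$ be the expected number of visits to $i$ at which the most recently visited hub is $h$. Then $\sum_hu_h(i)\le1$ and $\sum_hb_h(i)\le N_i$. For $\delta\le1/2$, put
$$V_h=\{h\}\cup\{i\notin H:\ u_h(i)>\delta\ \text{ or }\ b_h(i)>\delta N_i\}.$$
This layout has size at most $k+2k/\delta$. Call the states outside $H\cup V_h$ *bad for $h$*.

Let $x$ be the probability that a segment from $h$ reaches a bad state before it next visits a hub. The restriction decreases $q_h$ by at most $\delta x$, while originally $1-q_h\ge(1-\delta)x$. Thus $\mathbb EZ=\sum_hN_h(1-q_h)$ at most doubles.

A lost loop has length at most twice its number of interior visits. Each such visit has a bad state at or after it, or at or before it, within the loop.

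For visits of the first kind, decompose at the next bad state. Their expected number is at most $\sum_{h,i}b_h(i)\delta\le\delta\ell$.

For visits of the second kind, decompose at the most recent bad state $j$. Let $w_{ji}$ be the weight of the paths from $j$ to $i$ that avoid hubs and bad states after their start. Then
$$\sum_{j\text{ bad}}b_h(j)w_{ji}\le\delta\sum_{j\text{ bad}}N_jw_{ji}\le\delta N_i .$$
Their expected number is therefore at most $\sum_{h,i}\delta N_iu_h(i)\le\delta\ell$.

Altogether, $\mathbb EY$ decreases by at most $4\delta\ell$. Take $\delta$ to be a small multiple of $\lambda^{-2}$. Since $\Lambda/\lambda$ is large, (9) gives a layout of size at most $k\Lambda^2$ with $\mathbb EY\ge3\ell/\Lambda^2$ and $\mathbb EZ\le k\Lambda^2$.

Finally, $1-z^Y\ge Y/(\ell+Y)$ and $\mathbb E[Y(\ell+Y)]\le\mathbb E[L(\ell+L)]\le3\ell^2$. The Cauchy–Schwarz and Markov inequalities give
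$$\mathbb E\psi\ge\frac{(\mathbb EY)^2}{3\ell^2}-\Lambda^{-4}\ge2\Lambda^{-4}.\qquad∎$$

### 3.4 The amplifier

Set
$$J=\lceil k\sqrt d\,\rceil\Lambda^{22},\qquad \ell=\frac n{2J}\ge k\Lambda^2,\qquad \eta=\frac1{B\Lambda^{15}}.$$
We describe the amplifier as a transformation of an infinite trajectory.

1. Cut off $J$ consecutive segments $\omega_1,\dots,\omega_J$, using independent lengths. Let $T$ be their total length. By independent fair coins, declare each to be a *pilot* or a *working* segment.
2. Among the layouts of size at most $k\Lambda^2$, choose one that maximizes the total score of the pilot segments.
3. Consider the working segments with at most $k\Lambda^6$ slots. If a hub has at least $4\Lambda^2$ slots in these segments, call those slots *active*.
4. Apply Section 3.2 to the runs in the active slots, where $\Gamma_h$ is a copy of the subgraph induced by $V_h$. Generate $D=\lfloor\eta t\rfloor$ artificial loops.
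5. Add their counts to those of the first $T$ edges. Output a uniformly random path from the initial state with the resulting count vector, followed by the input from time $T$ onwards.

Step 5 is possible because each artificial loop is attached to a visited hub.

**Proof of Theorem 1.1.** Let $\mathcal F$ consist of the coins, the pilot segments, and the reduced paths of the working segments. It determines the layout and the active slots. The joint probability of the segments is $\prod_j(1-z)\mathrm{wt}(\omega_j)$. Hence, given $\mathcal F$, the runs in the working segments are independent and have the laws described in Section 2.2. Section 3.2 applies conditionally on $\mathcal F$, with
$$W\le k\Lambda^2,\qquad S\le Jk\Lambda^6\le2k^2\sqrt d\,\Lambda^{28}.$$

*The law of the output.* With these values, the bound (5) is at most $C/\Lambda+C\eta B\Lambda^{14}\le C/\Lambda$. Averaging over everything other than the hosts and the artificial loops, we see that the count vector in Step 5 is within $C/\Lambda$, in law, of that of the first $T$ edges.

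The time $T$ is independent of the trajectory. Given the count vector of the first $T$ edges, these edges therefore form a uniformly random path with those counts, and the remainder is a trajectory from its final state. Step 5 applies this same kernel to the modified counts. Thus the infinite output is within $C/\Lambda$ of a genuine trajectory.

*The score of the working segments.* For a fixed layout, let $\bar\psi(x)$ be the expected score of a segment from $x$. Let $x_j$ be the initial state of $\omega_j$. For either outcome of the coin, the variables
$$\mathbf 1\{\text{coin }j\text{ has that outcome}\}\,\psi(\omega_j)-\tfrac12\bar\psi(x_j)$$
are martingale differences bounded by $1$. There are at most $(k^2+1)^{k\Lambda^2}\le e^{k\Lambda^3}$ layouts. By Azuma's inequality, with probability at least $1-1/\Lambda$, all the corresponding sums are at most $J\Lambda^{-4}/8$ in absolute value.

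Apply Lemma 3.4 to the empirical distribution of $x_1,\dots,x_J$. Some layout has $\frac12\sum_j\bar\psi(x_j)\ge J\Lambda^{-4}$. Under the layout chosen in Step 2, the working segments therefore have total score at least $J\Lambda^{-4}/2$.

*The added length.* At most $4k\Lambda^2$ of the segments in Step 3 contain an inactive slot, and $x\mapsto1-z^x$ is subadditive. On the preceding event, it follows that
$$\sum_{\gamma\text{ in an active slot}}(1-z^{|\gamma|})\ge J\Lambda^{-4}/4 .$$
Given $\mathcal F$, the left side has expectation $\sum_hS_h\Phi_h$. By Markov's inequality, $\sum_hS_h\Phi_h\ge J\Lambda^{-5}/4$ with probability at least $1-2/\Lambda$. Then (6) gives
$$t\,\mathbb E(1-z^{|\gamma|})\ge J\Lambda^{-6}$$
for an artificial loop $\gamma$.

Since $\eta J\ge\Lambda^7/2$, we have $\eta t\ge1$, and so $D\ge\eta t/2$. The sum of $1-z^{|\gamma|}$ over the artificial loops thus has conditional mean
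$$\mu\ge\eta J\Lambda^{-6}/2\ge\Lambda/4,$$
and its conditional variance is at most $\mu$. It exceeds $\mu/2$ with probability at least $1-16/\Lambda$. As $|\gamma|\ge\ell(1-z^{|\gamma|})$, the added length is then at least
$$\frac{\ell\mu}2\ge\frac n{8B\Lambda^{21}}\ge\frac n{B\Lambda^{22}}.$$

Finally, Chebyshev's inequality gives $\mathbb P(T>n)\le1/J$. Put $m=\lceil n/(B\Lambda^{22})\rceil$. With probability at least $1-C/\Lambda$, the first $n+m$ output edges can be produced from the first $n$ input edges. Return them in this case, and an arbitrary path otherwise. The total error is at most $C/\Lambda\le\varepsilon$. ∎

## 4 The cost of dependence

Our hard sources alternate between a short part that is difficult to learn and a long part that keeps time accurately. Extra time then forces an extra pass through the difficult part. Throughout this section, $k$ is large.

### 4.1 Gates and clocks

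A *gate* is an acyclic part of an automaton with one entrance and one exit, in which every pass takes the same time $g$. Some of its edges are grouped into *secret pairs* with a common tail. Each pair has a known total probability, and a secret bit decides which of its two edges receives all of it. A path is *valid* if it has positive probability.

Choose the secret bits uniformly at random. Given the input, the bits of the pairs that it has not touched remain independent and uniform. Hence, for every amplifier,
$$\mathbb P(\text{the output is valid and uses a secret edge absent from the input})\le\tfrac12.\tag{10}$$

Fix a nondecreasing function of the set of secret edges used, and let $F_j$ be its value after $j$ independent passes. For an integer $1\le u\le M$, we say that the gate *detects $u$ passes at level $M$* if the following holds. For all secret bits and all $j\le4M$, there is an $x$ such that
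$$\mathbb P(F_j\le x)\ge0.98,\qquad \mathbb P(F_{j+u}>x)\ge0.98 .$$

**Lemma 4.1.** *Let $K=\lfloor k/2\rfloor$ and $1\le M\le n/(g+K)$. Suppose that a gate with at most $k/2$ states detects $u$ passes at level $M$. Then it extends to an automaton $\Gamma$, by adding $K$ states of out-degree two, such that*
$$m_{1/3}(\Gamma,n)\le\frac{Cn}M\Big(u+\sqrt{M/k}\Big).$$
*If $M=n/(g+K)$, the term $\sqrt{M/k}$ can be omitted.*

*Proof.* Lead the exit of the gate back to its entrance through a path of $K$ states. Give each a self-loop, so that its holding time is geometric with mean $\tau\ge1$, where $g+K\tau=n/M$. The time $T_j$ at which round $j$ ends has mean $jn/M$ and variance $jK\tau(\tau-1)$.

Let $v=\lceil20\sqrt{M/K}\rceil$ if $\tau>1$, and $v=0$ if $\tau=1$. Put $j=\lceil M\rceil+v\le4M$, and suppose that $m\ge(1+u+2v)n/M$. By Chebyshev's inequality, each of the events $T_j\ge n$ and $T_{j+u}\le n+m$ has probability at least $0.98$.

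The statistic of the input is therefore at most $x$ with probability at least $0.96$. The output of an $(n,n+m,1/3)$-amplifier would be valid, with statistic larger than $x$, with probability at least $0.96-1/3$. Both events would then occur together with probability greater than $1/2$, contrary to (10). ∎

**Lemma 4.2.** *Suppose that, for all secret bits and $j\le5M$, we have $F_j-F_{j-1}\in\{0,1\}$ and $\mathbb P(F_j=F_{j-1})\le\beta\le1/2$. Then the gate detects $u=1+\lceil C\sqrt{M\beta}\,\rceil$ passes at level $M$, provided that $u\le M$.*

*Proof.* We have $\mathbb E(F_{j+u}-F_j)\ge u/2$. The Efron–Stein inequality and symmetry give
$$\operatorname{Var}F_j\le j\,\mathbb E(F_j-F_{j-1}-1)^2\le5M\beta .$$
Apply Chebyshev's inequality with $x$ halfway between the two means. ∎

### 4.2 The lower bounds

**Proof of Theorem 1.2.** Let $b$ be the largest power of two with $2b\le\max\{d,\ln^2k\}$. A *module* chooses one of $b$ secret pairs uniformly and follows its allowed edge to a common endpoint. If $2b\le d$, it is a single state with $2b$ parallel edges. Otherwise it is a binary tree with one pair at each leaf, and it has $2b-1\le\ln^2k$ states.

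A *line* consists of $r=\lceil\ln k\rceil$ modules in series. The gate uses a binary tree to choose one of $w$ lines uniformly. Here $w$ is the largest power of two with $w(1+r\ln^2k)\le k/8$. For a small constant $c_0$, put
$$M_0=c_0w\sqrt b\ge ck\sqrt d/\ln^3k .$$

Consider at most $M_0$ passes. Since $\sqrt b\ge\frac12\ln k$, the probability that some line receives more than $\sqrt b/20$ of them is at most
$$k(20ec_0)^{\sqrt b/20}\le1/k .$$
Outside this event, and given the lines chosen, the modules repeat a secret edge independently, each with probability at most $1/800$. Thus, with probability at least $0.99$, every line has a module with no repeated secret edge.

*Part 1.* If $n<k$, use a deterministic path of $n$ edges followed by a secret pair, and apply (10).

Now let $k\le n\le cM_0k$. Close the gate into a cycle by a deterministic path of length $\lfloor k/4\rfloor$. Add a deterministic initial path, shorter than one round, so that edge number $n+1$ is the first secret edge of a pass. This uses at most $k$ states, and at most $M_0$ passes begin by time $n+1$.

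With probability at least $0.98$, a genuine trajectory of length $n+1$ has two properties. First, every line has a module in which the completed passes repeat no secret edge. Second, the module containing the last edge has no repeated secret edge at all.

Suppose that an output has these properties and uses only secret edges from the input. By the first property, it completes no more passes than the input on any line. The total numbers of completed passes are equal, so equality holds on every line. By the second property, the output then has more distinct secret edges than the input in the module containing its last edge. This is a contradiction.

An $(n,n+1,1/3)$-amplifier would therefore violate (10), since $0.98-1/3>1/2$. Truncation rules out every larger $m$ as well.

*Part 2.* By Part 1, we may assume that $n>cM_0k$. We use two statistics on the same gate.

For the first, take on each line the largest number of distinct secret edges used in any one module, and sum over the lines. For $j\le M_0$, we have $F_j=j$ with probability at least $0.99$. Apply Lemma 4.1 with $u=1$ and with $M$ a small multiple of $M_0$. This gives
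$$m_{1/3}(k,d,n)\le Cn\Big(\frac1{M_0}+\frac1{\sqrt{M_0k}}\Big)\le\frac{Cn\ln^3k}{kd^{1/4}}.$$

For the second, count the distinct secret edges used in the first modules of the lines. Each pass chooses uniformly among $Q=wb\ge ckd/\ln^3k$ such edges. Put $M=\min\{Q/10,\,n/(g+K)\}\ge cM_0$. Lemma 4.2 applies with $\beta=5M/Q$, and Lemma 4.1 gives
$$m_{1/3}(k,d,n)\le Cn\Big(\frac1M+\frac1{\sqrt Q}\Big)\le\frac{Cn\ln^3k}{\sqrt{kd}}.$$
The two bounds together prove Part 2. ∎

**Proof of Theorem 1.3.** Use three layers of $w=2\lfloor k/16\rfloor$ states each. A pass enters the first layer uniformly. Consecutive layers are completely joined, and the edges from a state to the next layer form $w/2$ equally likely secret pairs.

For each state of the middle layer, take the larger of its numbers of distinct incoming and distinct outgoing edges used. Let $F_j$ be the sum over the middle layer. Its increments lie in $\{0,1\}$.

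If a pass gives increment zero, then one of its two secret edges was used before. Moreover, its middle state has a repeated edge on the other side, counting the pass itself.

A pass uses a given secret edge with probability at most $4/w^2$. It uses two given consecutive secret edges with probability at most $4/w^3$. Put $M=k^{4/3}$, and take a union bound according to whether the two repetitions involve one, two or three other passes. For $j\le5M$, this gives
$$\mathbb P(F_j=F_{j-1})\le C\Big(\frac M{w^3}+\frac{M^2}{w^4}+\frac{M^3}{w^5}\Big)\le\frac Ck .$$
By Lemma 4.2, the gate detects $u\le Ck^{1/6}$ passes at level $M$. Also $\sqrt{M/k}=k^{1/6}$, and $M\le n/(g+K)$ because $n\ge k^{7/3}$. Lemma 4.1 yields the bound $Cn/k^{7/6}$. The automaton has no parallel edges, so its sources are sources on $\Gamma_k$. ∎

## 5 Appendix

### 5.1 Proof of Lemma 3.2

Generate the training runs from stacks, and ignore edges of probability zero. Let $N_e(x)$ be the number of copies of $e$ among the first $x$ entries of its stack, so that $t_e=N_e(t_{e^-})$. The assumption $W,d,S\le e^{\Lambda/4}$ makes each union bound below cost at most $C/\Lambda$.

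*Visit counts.* Given that a run visits $i$, its number of departures from $i$ is geometric, with some mean $G_i$. Thus $t_i$ is the sum of a $\mathrm{Binomial}(S_h',p_i)$ number of independent geometric variables.

If $i$ is not erratic, Chernoff bounds place $t_i$ between $3/4$ and $5/4$ of its mean, except with probability $Ce^{-c\Lambda^2}$. The same holds for the independent hosts, which proves part 5. Roots are not erratic. Writing $1-q_h$ for the exit probability, we may therefore assume that
$$\frac34\cdot\frac{S_h'}{1-q_h}\le t_h\le\frac54\cdot\frac{S_h'}{1-q_h}.\tag{11}$$

For an arbitrary state, except with probability $2e^{-\Lambda}$, either $t_i=0$ or $G_ie^{-\Lambda}\le t_i\le SG_ie^\Lambda$. For $t_i>0$, let $T_i$ be the power of two with $T_i/2<t_i\le T_i$. We may thus assume that $T_i$ lies in a deterministic set $\mathcal T_i$ of at most $C\Lambda$ powers of two.

*Parts 1 and 2.* Call an edge $e$ leaving $i$ rare if $T_iP_e<1/d$. The total training count of the rare edges is at most
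$$\sum_i\sum_{T\in\mathcal T_i}\ \sum_{e^-=i,\ TP_e<1/d}N_e(T).$$
This has expectation at most $C\Lambda W$, so Markov's inequality gives part 2. A rare edge has $\chi_e=s_{e^-}P_e\le1$.

By the maximal form of Bernstein's inequality, we may assume that, for all $e$ and $T\in\mathcal T_{e^-}$,
$$\max_{x\le T}|N_e(x)-xP_e|\le C\big(\sqrt{\Lambda TP_e}+\Lambda\big).$$
Let $e$ leave $i$ and not be rare. Distinguishing whether $T_iP_e\ge1$ and whether $t_e=0$, we get
$$\chi_e=\frac{(t_e-t_iP_e)^2}{4t_iP_e}\le C\Lambda^2\Big(1+\frac{N_e(T_i)}{T_iP_e}\Big).$$
For a fixed state $j$, consider
$$\sum_{e\text{ incident to }j}\ \ \sum_{T\in\mathcal T_{e^-},\ TP_e\ge1/d}\frac{N_e(T)}{TP_e}.$$
Its mean is at most $C\Lambda d_j$. It is a sum of independent contributions, one for each stack entry, and each contribution is at most $2d\le2d_j$. By a Chernoff bound, it is at most $C\Lambda d_j$, except with probability $e^{-\Lambda}$. This proves part 1.

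*A one-step comparison.* Suppose that deterministic numbers $\varphi_i\in(0,1]$ and $Y_e\in[0,1]$ satisfy $\sum_{e^-=i}P_eY_e^2\le\varphi_i^2$ for every $i$. For a random entry $e$ of stack $i$, put $X=Y_e-\varphi_i$.

The identity $2\varphi_iX=Y_e^2-\varphi_i^2-X^2$ gives $\mathbb EX\le-\mathbb EX^2/2$. Hence
$$\mathbb Ee^{X/2}\le1+\tfrac12\mathbb EX+\tfrac14\mathbb EX^2\le1 .$$
Apply the maximal inequality for nonnegative supermartingales along each stack. Except with probability $We^{-\Lambda}$,
$$\sum_{e^-=i}\widehat P_eY_e\le\varphi_i+\frac{2\Lambda}{t_i}\qquad\text{whenever }t_i>0.\tag{12}$$
By (4), the expected sum of these error terms along a trial is at most $2\Lambda W/t$. We use (12) twice, regarding a return to the root or an exit as entering a terminal state.

*Part 3.* Let $g_i$ be the probability under $P$ of reaching an erratic state from $i$ before termination, with $g=0$ at the terminal state. Take $\varphi=\sqrt{(1+g)/2}$ and $Y_e=\varphi_{e^+}$. Stop the trial when it reaches an erratic state, and let $\hat p$ be the probability that it does so. By (12),
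$$\frac1{\sqrt2}+\Big(1-\frac1{\sqrt2}\Big)\hat p\le\frac1{\sqrt2}\sum_h\nu_h\Big(1+\frac{g_h}2\Big)+\frac{2\Lambda W}t .$$

Let $i\in\Gamma_h$ be erratic, and let $x_i$ be the probability under $P$ of reaching $i$ from $h$ before termination. Then $p_i=x_i/(x_i+1-q_h)$. Also $p_i\le1/2$, since $S_h'\ge2\Lambda^2$. Thus
$$\frac{S_h'x_i}{1-q_h}\le2S_h'p_i\le2\Lambda^2 .$$
By (11), $\sum_ht_hg_h\le C\Lambda^2W$, which proves part 3.

*Part 4.* Give exit edges length $|e|=0$ and all other edges length $1$. Let $g_i$ now be the expectation under $P$ of $z$ raised to the length of the walk from $i$ until termination, with $g=1$ at the terminal state. Take $\varphi=\sqrt{(1+g)/2}$ and $Y_e=z^{|e|}\varphi_{e^+}$.

Since $g_i=\sum_{e^-=i}P_ez^{|e|}g_{e^+}$, the hypothesis of (12) holds. For a trial $\gamma$, we obtain
$$\mathbb Ez^{|\gamma|}\le\sum_h\nu_h\varphi_h+\frac{2\Lambda W}t\le1-\frac14\sum_h\nu_h(1-g_h)+\frac{2\Lambda W}t .$$
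Finally, $1-g_h=(1-q_h)\Phi_h$. By (11) and $S_h'\ge S_h/3$, we have $t_h(1-g_h)\ge S_h\Phi_h/4$. This proves part 4. ∎
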